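# Sharp Trade-off between Accuracy and Negative Weights in Scenario Generation via Sparse Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse grid scenario generation gives some scenarios negative weights, which can make a convex stochastic program nonconvex. In this paper we keep the $K$ scenarios of a sparse grid, allow arbitrary weights that sum to one, and determine how much negativity a given accuracy requires. We consider the worst case over functions on $[0,1]^d$, $d\ge2$, with bounded mixed derivatives of order $r$, and grids built from positive univariate rules of order $r$ and doubling size. With nonnegative weights the best error is the full grid error $K^{-r/d}$, and with at most $M\le K$ negative weights it is $\max\{K^{1/d},M\}^{-r}$, both up to logarithmic factors. With total negative weight at most $b$ it is $K^{-r\gamma_d(b)+o(1)}$, where $\gamma_d(b)$ is the value of an extremal problem on a simplex. This value equals $1/d$ until $b=1/(d-1)$, where it jumps. We compute it for $d=2$, and prove $1-\gamma_d(b)\sim4(4b)^{-1/(d-1)}$ as $b\to\infty$ for every $d$. Furthermore, we show that a weighting can both preserve convexity for all costs of condition number $\kappa$ and improve on the full grid exponent if and only if $\kappa\le d$.

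## 1 Introduction

Stochastic programming models decisions that are taken before the data are known, as in portfolio selection and capacity planning. Let $\xi$ be uniformly distributed on $[0,1]^d$, $d\ge 2$. Other distributions are brought to this form by a change of variable, see Chen and Mehrotra [1, Section 3.2]; smoothness is then required of the transformed cost. Let $\mathcal X\subset\mathbb R^p$ be nonempty, compact and convex, and write $Ig=\int_{[0,1]^d}g(\xi)\,d\xi$. For a continuous cost $f(x,\xi)$ the decision maker solves

$$\text{minimize } If(x,\cdot)\quad\text{subject to } x\in\mathcal X. \tag{$\mathcal P$}$$

A *rule* on a finite set $H$ of scenarios is a vector $w\in\mathbb R^H$ with $\sum_\xi w(\xi)=1$. We let $Q_wg=\sum_\xi w(\xi)g(\xi)$. The approximated problem is

$$\text{minimize } Q_wf(x,\cdot)\quad\text{subject to } x\in\mathcal X. \tag{$\mathcal P^w$}$$

Fix an integer $r\ge1$. Let $\mathcal W^r_d$ be the space of functions on $[0,1]^d$ whose derivatives $\partial^\alpha g$, $\alpha\in\{0,\dots,r\}^d$, are continuous. Its norm, and the worst-case error of a rule, are

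$$\|g\|=\max_{\alpha\in\{0,\dots,r\}^d}\|\partial^\alpha g\|_\infty,\qquad E(w)=\sup_{\|g\|\le1}|Ig-Q_wg| .$$

The optimal values of $(\mathcal P)$ and $(\mathcal P^w)$ differ by at most $E(w)\sup_x\|f(x,\cdot)\|$. The same quantity governs the error in the decision: for $f(x,\xi)=x^2/2-xg(\xi)$ the unconstrained minimizers are $Ig$ and $Q_wg$.

If $w\ge0$, then $(\mathcal P^w)$ inherits convexity from $f$. We measure the departure from this case by the *total negative weight* and by the *number of negative scenarios*,

$$N(w)=\sum_\xi\max\{-w(\xi),0\},\qquad M(w)=\#\{\xi:w(\xi)<0\}.$$

Note that $\|w\|_1=1+2N(w)$. The first quantity decides whether $(\mathcal P^w)$ is guaranteed to be convex, see Section 5. The second is the number of bilinear blocks in the extensive formulation of [1, Appendix A].

## 2 Approximating integration using signed weights

Chen and Mehrotra [1] proposed to take the scenarios and weights from Smolyak's sparse grid [12]; see also Chen, Mehrotra and Papp [2]. With $K$ scenarios the error is $K^{-r}$ up to logarithmic factors, against $K^{-r/d}$ for a full grid. In [1, Section 3.3] they observe that negative weights help the approximation and hurt the optimization, and they leave this trade-off unquantified. Smolyak's formula, however, is only one way to weight these $K$ points. We ask whether another weighting of the *same scenarios* could be a probability distribution, or close to one, and remain comparably accurate.

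Optimal weights on sparse grids have been studied without sign restrictions. Dũng and Ullrich [6] find the exact order of the best error in Besov spaces of mixed smoothness, and Temlyakov [13] gives lower bounds for a larger class of node sets. In these results freedom in the weights leaves the main exponent at $r$. Novak and Ritter [11] bound Smolyak's $\|w\|_1$ from above by $O((\log K)^{d-1})$. Harding, Hegland, Larson and Southern [7] optimize the coefficients of combinations of product grids when some grids are missing. Zhou and Hegland [15] show that, for sufficiently smooth problems, convexity survives on sufficiently fine sparse grids. Van den Bos, Koren and Dwight [14] construct positive rules by removing nodes from product rules.

Positivity by itself does not affect the main exponent when the scenarios are free: the equal-weight rules of Dick [4] have error $K^{-r}$ up to logarithmic factors. Lower bounds for nonnegative weights such as those of Dick [5] concern free scenarios and the growth of their number with $d$. We know of no earlier result on the convergence exponent attainable on a sparse grid when the negative weights are restricted.

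We give a weight generation algorithm for a prescribed total negative weight in Section 3, and evaluate its exponent in Theorem 3.1. In Section 4 we prove that no weighting of the grid has a better exponent, and we settle the same question for the number of negative scenarios. The obstruction is that no point of a sparse grid is finely resolved in all coordinates at once. In Section 5 we apply the results to the convexity of $(\mathcal P^w)$. The extremal problem behind Theorem 3.1 is analyzed in Appendix A.

## 3 Sparse Grid weight generation algorithm

### 3.1 Sparse grids and combination rules

Throughout the paper we are given finite sets $X_t\subset[0,1]$ and univariate rules $U_t$ on $X_t$, $t=0,1,\dots$, with the following properties.

**(A1)** $2^t/C_0\le|X_t|\le C_02^t$.

**(A2)** The weights of $U_t$ are nonnegative and sum to one, and $|U_tg-\int_0^1g|\le C_12^{-rt}\max_{s\le r}\|g^{(s)}\|_\infty$.

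The sets need not be nested. By Jackson's theorem, the Gauss–Legendre rules with $2^t$ nodes and the Clenshaw–Curtis rules with $2^t+1$ nodes qualify for every $r$. Our lower bounds use only (A1). Constants $C$, $A$, $n_0$ depend only on $d,r,C_0,C_1$ and may change from line to line.

Vector inequalities are componentwise, $|\cdot|$ denotes the sum of the entries of a nonnegative vector, $\mathbf e_i$ is a unit vector and $\mathbf 1=(1,\dots,1)$. For a resolution $j\in\mathbb N_0^d$ let $\mathbf X_j=X_{j_1}\times\dots\times X_{j_d}$ and $\mathbf U_j=U_{j_1}\otimes\dots\otimes U_{j_d}$. The sparse grid of level $n$ is

$$H_n=\bigcup_{j\in J_n}\mathbf X_j,\qquad J_n=\{j\in\mathbb N_0^d:|j|\le n\}.$$

For nested sets this is $\mathcal H(n+1,d)$ of [1]. Its size $K$ satisfies

$$2^n/C_0\le K\le C_0^d(n+1)^d2^n. \tag{1}$$

We study the two quantities

$$E_n(b)=\inf\{E(w):N(w)\le b\},\qquad \tilde E_n(M)=\inf\{E(w):M(w)\le M\},$$

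where $w$ ranges over all rules on $H_n$.

For an array $c\in\mathbb R^{J_n}$ define its *tail* by $\bar c(k)=\sum_{j\ge k}c_j$; these are the hierarchical coefficients of [7]. Every function on $\mathbb N_0^d$ that vanishes outside $J_n$ is the tail of exactly one array, namely

$$c_j=\sum_{v\in\{0,1\}^d}(-1)^{|v|}\,\bar c(j+v). \tag{2}$$

Smolyak's array is the one with $\bar c=1$ on all of $J_n$. By (2) it has $\|c\|_1\le2^d(n+1)^d$. The following estimate is standard.

**Lemma 3.1** *Let $0\le m\le n$ and let $c\in\mathbb R^{J_n}$ have $\bar c=1$ on $J_m$. Then $\sum_jc_j\mathbf U_j$ is a rule $w$ on $H_n$ with $\|w\|_1\le\|c\|_1$ and*
$$E(w)\le C\|c\|_1(m+1)^{d-1}2^{-rm}.$$

**Proof:** The weights sum to $\bar c(0)=1$, and the bound on $\|w\|_1$ follows from (A2). Let $\Delta_0=U_0$, $\Delta_t=U_t-U_{t-1}$ and $\boldsymbol\Delta_k=\Delta_{k_1}\otimes\dots\otimes\Delta_{k_d}$. Applying (A2) in one coordinate at a time gives

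$$|\boldsymbol\Delta_kg|\le C2^{-r|k|}\|g\|,\qquad |Ig-\mathbf U_{t\mathbf 1}g|\le dC_12^{-rt}\|g\|. \tag{3}$$

Since $\mathbf U_j=\sum_{k\le j}\boldsymbol\Delta_k$, we have $Ig=\sum_k\boldsymbol\Delta_kg$ and $Ig-Q_wg=\sum_{|k|>m}(1-\bar c(k))\boldsymbol\Delta_kg$. Now use $|1-\bar c(k)|\le2\|c\|_1$ and sum. □

### 3.2 Transformation to the simplex of resolutions

Dividing the resolutions by $n$ leads to a problem in which $n$, $r$ and the univariate rules no longer appear. Let $S=\{l\in\mathbb R^d_+:|l|\le1\}$.

**Definition 3.1** *A finite signed Borel measure $\mu$ on $S$ is $\gamma$-exact if*
$$\mu\{l:l\ge a\}=1\quad\text{for all }a\in\mathbb R^d_+\text{ with }|a|\le\gamma .$$
*For $b\ge0$, let $\gamma_d(b)$ be the supremum of the $\gamma$ for which some $\gamma$-exact measure has total variation $\|\mu\|\le1+2b$.*

An exact measure has total mass one, so the constraint says that $\mu^-(S)\le b$. The function $\gamma_d$ is nondecreasing and at most $1$. The unit mass at $\mathbf 1/d$ shows that $\gamma_d\ge1/d$.

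**Lemma 3.2**

1. *If $c\in\mathbb R^{J_n}$ has $\bar c=1$ on $J_m$, then the measure with mass $c_j$ at $(j+\mathbf 1)/(n+d)$ is $\frac{m+1}{n+d}$-exact.*
2. *If $\mu$ is $\gamma$-exact and $n\ge1$, then $c_j=\mu\{l:\lfloor nl\rfloor=j\}$ is an array on $J_n$ with $\|c\|_1\le\|\mu\|$ and $\bar c=1$ on $J_{\lfloor\gamma n\rfloor}$.*
3. *The supremum $\gamma_d(b)$ is attained, and $\gamma_d$ is right-continuous.*

**Proof:** 1. We have $(j+\mathbf 1)/(n+d)\ge a$ if and only if $j\ge k$, where $k_i=\max\{\lceil(n+d)a_i\rceil-1,0\}$. Here $k_i<(n+d)a_i$ if $a_i>0$, and $k_i=0$ otherwise. So $|a|\le\frac{m+1}{n+d}$ implies $|k|\le m$.

2. This follows from $\bar c(k)=\mu\{l\ge k/n\}$.

3. Let $\mu_i$ be $\gamma_i$-exact, with $\gamma_i\to\gamma>0$ and $\limsup\|\mu_i\|\le1+2b$. A subsequence converges weak-$*$ to a measure $\mu$ with $\|\mu\|\le1+2b$. Both claims follow if $\mu$ is $\gamma$-exact. For $a\ge0$ with $|a|<\gamma$, consider the continuous function
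$$u_\eta(l)=\eta^{-d}\int_{[0,\eta]^d}1\{l\ge a-y\}\,dy .$$
By Fubini's theorem $\int u_\eta\,d\mu_i=1$ for large $i$, hence $\int u_\eta\,d\mu=1$. Letting $\eta\downarrow0$ gives $\mu\{l\ge a\}=1$. For $|a|=\gamma$ use $\{l\ge a\}=\bigcap_{0<t<1}\{l\ge ta\}$. □

The next theorem is proved in Appendix A.

**Theorem 3.1** *Let $d\ge2$.*

1. *$\gamma_d(b)=\dfrac1d$ for $0\le b<\dfrac1{d-1}$, and $\gamma_d\Big(\dfrac1{d-1}\Big)=\dfrac2{2d-1}$.*
2. *$\gamma_2(b)=\dfrac{\lfloor b\rfloor+1}{\lfloor b\rfloor+2}$ for all $b\ge0$.*
3. *For fixed $d$, $\;1-\gamma_d(b)\sim4\,(4b)^{-1/(d-1)}$ as $b\to\infty$.*
4. *For all $d$ and $b$, with $L=\ln(1+2b)$,*
$$\frac19\min\Big\{1,\frac{1+L}d\Big\}\le\gamma_d(b)\le\mathrm e\,\frac{1+L}{d}.$$

### 3.3 The algorithm

Given a level $n\ge1$ and a budget $b\ge0$, we generate weights as follows.

1. For $m=0,\dots,n$, minimize $\|c\|_1$ over $c\in\mathbb R^{J_n}$ subject to $\bar c=1$ on $J_m$.
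2. Take the largest $m$ whose optimal value is at most $1+2b$, and an optimal $c$ for it.
3. Return the weights of $\sum_jc_j\mathbf U_j$.

The problems in Step 1 are linear programs of size polynomial in $\log K$ for fixed $d$. By Lemma 3.2, Step 2 selects $m\ge\lfloor n\gamma_d(b)\rfloor$. Smolyak's array is always feasible, so $\|c\|_1\le2^d(n+1)^d$. By Lemma 3.1 the output satisfies

$$N(w)\le b,\qquad E(w)\le Cn^{2d-1}2^{-rn\gamma_d(b)}. \tag{4}$$

## 4 Optimal convergence rate

In this section we prove lower bounds for all rules on $H_n$, whether or not they are combinations of product rules. We first construct the test functions. The Leibniz formula is used in the following form. If $|\partial^\alpha u|\le\prod_i\lambda_i^{\alpha_i}$ and $|\partial^\alpha v|\le\prod_i\beta_i^{\alpha_i}$ for all $\alpha\le r\mathbf 1$, then $|\partial^\alpha(uv)|\le\prod_i(\lambda_i+\beta_i)^{\alpha_i}$.

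**Lemma 4.1** *There is $B=B(r)\ge1$ with the following property. For every finite $Y\subset\mathbb R^q$ and all $\delta_1,\dots,\delta_q>0$ there is a smooth $\chi:\mathbb R^q\to[0,1]$ that vanishes on $Y$ and satisfies*
$$\int_{\mathbb R^q}(1-\chi)\le2^q|Y|\prod_i\delta_i,\qquad|\partial^\alpha\chi|\le\prod_i(B/\delta_i)^{\alpha_i}\quad(\alpha\le r\mathbf 1).$$

**Proof:** Take a smooth probability density $\rho$ supported in $[-1,1]$, and $B\ge1$ with $\|\rho^{(s)}\|_1\le B^s$ for $s\le r$. Let $1-\chi$ be the convolution of $\prod_i\delta_i^{-1}\rho(\cdot/\delta_i)$ with the indicator of $Y+\prod_i[-\delta_i,\delta_i]$. □

Given $\epsilon\in(0,1]$, let $\chi_t$ be the function of Lemma 4.1 for $Y=X_t$ and $\delta=\epsilon2^{-t}$. Put

$$\psi_s=\prod_{t<s}\chi_t,\qquad\Psi_k(\xi)=\prod_{i=1}^d\psi_{k_i}(\xi_i).$$

Then $1=\psi_0\ge\psi_1\ge\dots\ge0$. By (A1), the Leibniz formula and $\sum_{t<s}2^t<2^s$,

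$$I(1-\Psi_k)\le2C_0|k|\epsilon,\qquad|\partial^\alpha\Psi_k|\le\prod_i(B2^{k_i}/\epsilon)^{\alpha_i}, \tag{5}$$

$$\Psi_k=0\ \text{ on }\mathbf X_j\text{ unless }k\le j. \tag{6}$$

### 4.1 Total negative weight

Below the threshold of Theorem 3.1 there is an explicit bound at every level.

**Theorem 4.1** *Let $w$ be a rule on $H_n$ with $\theta=1-(d-1)N(w)>0$. Then*
$$E(w)\ge\frac\theta2\Big(\frac{\theta}{8dBC_0}\Big)^r2^{-rn/d}.$$

**Proof:** Let $Y=\bigcup_{t\le n/d}X_t$, so that $|Y|\le2C_02^{n/d}$. Every point of $H_n$ has a coordinate in $Y$. Take $\chi$ from Lemma 4.1 with $\delta=\theta/(8dC_02^{n/d})$, and let
$$g(\xi)=\sum_{i=1}^d(1-\chi(\xi_i)).$$
Then $Ig\le\theta/2$ and $\|g\|\le(B/\delta)^r$. On $H_n$ we have $1\le g\le d$, hence $Q_wg\ge(1+N(w))-dN(w)=\theta$. □

By (3) the full grid rule $\mathbf U_{\lfloor n/d\rfloor\mathbf 1}$, which uses only points of $H_n$, attains this order. Hence $E_n(b)\asymp2^{-rn/d}$ for each fixed $b<1/(d-1)$. We now treat all budgets.

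**Theorem 4.2** *There are $A$ and $n_0$ such that for all $n\ge n_0$ and all $b\ge0$,*
$$n^{-A}\,2^{-rn\gamma_d(b+1/n)}\le E_n(b)\le n^{A}\,2^{-rn\gamma_d(b)}.$$

**Proof:** The upper bound is (4). For the lower bound let $w$ be a rule on $H_n$ with $N(w)\le b$. We convert $w$ into an array without increasing its norm. Take $\epsilon=n^{-d-3}$ and define

$$\pi_j(\xi)=\prod_{i=1}^d\big(\psi_{j_i}(\xi_i)-\psi_{j_i+1}(\xi_i)\big),\qquad j\in\mathbb N_0^d.$$

We have $0\le\pi_j\le\Psi_j$. So by (6), $\pi_j$ vanishes on $H_n$ unless $j\in J_n$. Telescoping gives $\sum_{j\ge k}\pi_j=\Psi_k$ on $H_n$, and in particular $\sum_j\pi_j=1$ there. Hence $c_j=Q_w\pi_j$ is an array on $J_n$ with

$$\|c\|_1\le\|w\|_1\le1+2b,\qquad\bar c(k)=Q_w\Psi_k .$$

By (5),

$$|1-\bar c(k)|\le2C_0|k|\epsilon+E(w)(B/\epsilon)^{rd}2^{r|k|}. \tag{7}$$

Let $\gamma=\gamma_d(b+1/n)$ and $m=\lfloor\gamma(n+d)\rfloor$. Suppose that

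$$E(w)(B/\epsilon)^{rd}2^{rm}\le\epsilon. \tag{8}$$

Then (7) gives $|1-\bar c(k)|\le Cn\epsilon<1$ on $J_m$ for large $n$. Since $\bar c$ vanishes outside $J_n$, this forces $m\le n$.

Replace the tail by $1$ on $J_m$ and keep it elsewhere. By (2), the norm of the array changes by at most $2^d(n+1)^dCn\epsilon$, which is at most $2/n$ for large $n$. Lemma 3.2 now gives an $\frac{m+1}{n+d}$-exact measure of total variation at most $1+2(b+1/n)$. As $\frac{m+1}{n+d}>\gamma$, this contradicts the definition of $\gamma$.

So (8) fails, and $E(w)>\epsilon(\epsilon/B)^{rd}2^{-rd}2^{-rn\gamma}$. None of the constants depends on $b$. □

By (1) and the right-continuity of $\gamma_d$ we obtain the exponent.

**Corollary 4.1** *For each fixed $b\ge0$, $\;E_n(b)=K^{-r\gamma_d(b)+o(1)}$ as $n\to\infty$.*

Thus no bounded budget reaches the exponent $r$. Since Theorem 4.2 is uniform in $b$, it also tells us how fast the budget must grow.

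**Corollary 4.2** *For a sequence of budgets $b_n$, we have $E_n(b_n)\le K^{-r}(\log K)^{O(1)}$ if and only if*
$$\liminf_{n\to\infty}\;b_n\Big(\frac{\log\log K}{\log K}\Big)^{d-1}>0 .$$

**Proof:** Theorem 3.1 and monotonicity give $1-\gamma_d(b)\asymp(1+b)^{-1/(d-1)}$ for all $b\ge0$. By Theorem 4.2 and (1), the error bound is therefore equivalent to $(1+b_n)^{-1/(d-1)}=O(\log n/n)$. □

### 4.2 Number of negative scenarios

One might hope to concentrate the negative weight on a few scenarios, so that $(\mathcal P^w)$ has few nonconvex terms. The next theorem shows that this is impossible, however large the individual weights are.

**Theorem 4.3** *There are $A$ and $n_0$ such that for all $n\ge n_0$ and $0\le M\le K$,*
$$n^{-A}R^{-r}\le\tilde E_n(M)\le n^{A}R^{-r},\qquad\text{where }R=\max\{2^{n/d},M\}.$$

**Proof:** If $M\le2^{n/d}$, the upper bound is attained by the full grid rule. Otherwise let $m\le n$ be the largest level with $|H_m|\le M$; it exists for large $n$. By (1), $M\le C(n+2)^d2^m$. Smolyak's rule on $H_m$ then gives the upper bound, by Lemma 3.1.

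For the lower bound let $Z$ be the set of negative scenarios of $w$, with $|Z|\le M$. Let $s=\lfloor\log_2R\rfloor+1$. Then $s>n/d$ and $M<2^s\le2R$, and $s\le2n$ for large $n$. Take $\epsilon=n^{-4}$.

For $k\in\mathbb N_0^d$ with $|k|=s$, let $h_k$ be the function of Lemma 4.1 for $Y=Z$ and $\delta_i=\epsilon2^{-k_i}$. Put $G_k=h_k\Psi_k$. Then $0\le G_k\le1$ and $G_k=0$ on $Z$. Since $I(1-h_k)\le2^dM\epsilon^d2^{-s}\le2^d\epsilon$, we also have

$$I(1-G_k)\le\eta:=(2^d+2C_0s)\epsilon=O(n^{-3}).$$

Call $k$ and $k'$ neighbors if $|k|=|k'|=s$ and $\max_i|k_i-k_i'|\le1$, allowing $k=k'$. For neighbors, the Leibniz formula gives

$$\|G_kG_{k'}\|\le D:=(6B/\epsilon)^{rd}2^{rs}.$$

Suppose that $E(w)D\le\eta$. Consider the positive semidefinite form
$$\langle u,v\rangle=\sum_{\xi\in H_n\setminus Z}w(\xi)u(\xi)v(\xi)$$
and its seminorm $|\cdot|_w$. Since the $G_k$ vanish on $Z$, neighbors satisfy

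$$\langle G_k,G_{k'}\rangle=Q_w(G_kG_{k'})\in[1-3\eta,\,1+\eta].$$

It follows that $|G_k-G_{k'}|_w^2\le8\eta$. A path of at most $s$ such steps joins $s\mathbf e_1$ to $s\mathbf e_i$, so

$$|G_{s\mathbf e_1}-G_{s\mathbf e_i}|_w^2\le8s^2\eta,\qquad i=1,\dots,d.$$

Every $j\in J_n$ has a coordinate $j_i\le n/d<s$. By (6), at each point of $H_n$ at least one of the functions $G_{s\mathbf e_i}$ vanishes. Hence $G_{s\mathbf e_1}^2\le\sum_i(G_{s\mathbf e_1}-G_{s\mathbf e_i})^2$ on $H_n$, and

$$1-3\eta\le|G_{s\mathbf e_1}|_w^2\le8ds^2\eta=O(1/n).$$

This is false for large $n$. Therefore $E(w)>\eta/D\ge n^{-A}R^{-r}$. □

We now comment on Theorem 4.3. Up to logarithmic factors, a rule with $M$ negative scenarios is no more accurate than the better of two known rules: the full grid, and Smolyak's rule with $M$ scenarios *in total*. In particular, the exponent $r$ requires $K^{1-o(1)}$ negative scenarios. Testing a rule on squares that vanish at the nodes of one sign is a classical device for counting signs, see Cools and Haegemans [3]. Here it is combined with a path through the resolutions.

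## 5 Convexity of the approximated problem

In this section we apply the results to two classes of convex costs.

### 5.1 Arbitrary convex costs

Instead of a weighted sum, one could combine the scenario costs nonlinearly, for example by a risk measure or by a maximum over several probability vectors. This does not help.

**Theorem 5.1** *Let $\Phi:\mathbb R^{H_n}\to\mathbb R$ be any map such that $x\mapsto\Phi(f(x,\cdot))$ is convex on $\mathbb R$ whenever every $f(\cdot,\xi)$, $\xi\in H_n$, is convex. Then*
$$\sup_{\|g\|\le1}|Ig-\Phi(g|_{H_n})|\ge\tfrac12(8dBC_0)^{-r}2^{-rn/d}.$$

**Proof:** For $y,v\in\mathbb R^{H_n}$ with $v\ge0$, the function $x\mapsto\Phi(y+x^2v)$ is even and convex. Hence $\Phi(y+v)\ge\Phi(y)$, that is, $\Phi$ is monotone.

Take $g$ and $\delta$ from the proof of Theorem 4.1 with $\theta=1$, and let $u=(\delta/B)^r(g-1)$. Then $\|u\|\le1$, $u\ge0$ on $H_n$, and $Iu\le-\frac12(\delta/B)^r$. Since $\Phi(u)\ge\Phi(-u)$,
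$$[\Phi(u)-Iu]+[I(-u)-\Phi(-u)]\ge(\delta/B)^r .$$
So the error at $u$ or at $-u$ is at least $\frac12(\delta/B)^r$. □

### 5.2 Costs with a bounded condition number

For $\kappa>1$ let $\mathcal F_\kappa$ be the class of continuous costs $f(x,\xi)=f_0(x)+f_1(x,\xi)$, $x\in\mathbb R^p$, with the following properties. The cost is twice continuously differentiable in $x$, the eigenvalues of $\nabla_x^2f$ lie in $[1,\kappa]$, and $\|f_1(x,\cdot)\|\le1$ for all $x$.

**Theorem 5.2** *The function $x\mapsto Q_wf(x,\cdot)$ is convex for every $f\in\mathcal F_\kappa$ if and only if $N(w)\le1/(\kappa-1)$. Among the rules on $H_n$ with this property, the least worst-case error in the optimal value over $\mathcal F_\kappa$ is*
$$K^{-r\gamma_d(1/(\kappa-1))+o(1)}.$$
*The exponent exceeds $r/d$ if and only if $\kappa\le d$.*

**Proof:** The eigenvalues of $\sum_\xi w(\xi)\nabla_x^2f(x,\xi)$ are at least
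$$(1+N(w))-\kappa N(w)=1-(\kappa-1)N(w).$$
This proves sufficiency. For necessity choose a smooth $v:[0,1]^d\to[-1,1]$ equal to $\operatorname{sign}w$ on $H_n$, and let
$$f(x,\xi)=\frac{\kappa+1}4\|x\|_2^2+\frac{\kappa-1}2\,\eta^2\cos(x_1/\eta)\,v(\xi).$$
For small $\eta>0$ this cost is in $\mathcal F_\kappa$. At $x=0$, the second derivative of $Q_wf(x,\cdot)$ in $x_1$ equals
$$\frac{\kappa+1}2-\frac{\kappa-1}2\|w\|_1=1-(\kappa-1)N(w).$$

For $f\in\mathcal F_\kappa$ the objectives of $(\mathcal P)$ and $(\mathcal P^w)$ differ by at most $E(w)$ at every $x$. The costs $\frac12\|x\|_2^2+g(\xi)$ show that the worst-case error in the optimal value is exactly $E(w)$. Now apply Corollary 4.1 and Theorem 3.1. □

Theorem 5.2 asks for convexity over the whole class, in which no smoothness in $\xi$ is imposed on the Hessian. It is therefore consistent with the result of [15] for smooth problems on fine grids.

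### 5.3 Discussion

At the threshold the optimal exponent has a short formula attaining it. For $n=(2d-1)t$ consider

$$\frac1{d-1}\Big(\sum_{i=1}^d\mathbf U_{2t\mathbf 1-t\mathbf e_i}-\mathbf U_{t\mathbf 1}\Big).$$

An index $k\in J_{2t}$ has at most one coordinate above $t$, so the tail of this array is $1$ on $J_{2t}$. By Lemma 3.1 the rule has error $K^{-2r/(2d-1)}$ up to logarithmic factors, and it preserves convexity on $\mathcal F_d$. Table 1 shows the first steps of the complete answer for $d=2$.

| Budget | Condition number | Optimal exponent |
|---|---|---|
| $0\le b<1$ | $\kappa>2$ | $r/2$ |
| $1\le b<2$ | $3/2<\kappa\le2$ | $2r/3$ |
| $2\le b<3$ | $4/3<\kappa\le3/2$ | $3r/4$ |

Table 1: The trade-off for $d=2$.

In high dimension the price is exponential. By Theorem 3.1, a fixed budget reaches even the Monte Carlo exponent $1/2$ only if $1+2b\ge\exp(d/(2\mathrm er)-1)$.

A fixed anisotropic choice of resolutions does not avoid the lower bounds. By (A1), any union of product grids $\mathbf X_j$ with $K'$ points is contained in $H_n$ for $n=\lfloor\log_2(C_0^dK')\rfloor$.

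All our results are worst-case statements on $\mathcal W^r_d$, and a particular integrand may behave better. We make no claim for piecewise linear recourse functions, whose mixed derivatives are in general unbounded. We have not found a closed form for $\gamma_d(b)$ when $d\ge3$ and $b>1/(d-1)$.

## Appendix A: The extremal problem on the simplex

We prove the four parts of Theorem 3.1. We write $\mu=\mu^+-\mu^-$ for the Jordan decomposition.

**Part 1.** Let $\mu$ be $\gamma$-exact with $\gamma>1/d$, and let $h(l)=\#\{i:l_i<\gamma\}$. On $S$ we have $1\le h\le d$. Exactness at $0$ and $\gamma\mathbf e_i$ gives $\mu\{l_i<\gamma\}=0$. Therefore

$$0=\int h\,d\mu\ge\mu^+(S)-d\mu^-(S)=1-(d-1)\mu^-(S). \tag{A-1}$$

This proves $\gamma_d(b)=1/d$ for $b<1/(d-1)$.

Now let $\mu^-(S)=1/(d-1)$, and suppose that $\gamma>2/(2d-1)$. Equality holds in (A-1), so $h=1$ almost everywhere for $\mu^+$, and $h=d$ almost everywhere for $\mu^-$. Hence
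$$\mu^+\{l_i<\gamma\}=\mu^-\{l_i<\gamma\}=1/(d-1).$$
Where $h=1$, the only coordinate below $\gamma$ is at most $1-(d-1)\gamma<\gamma/2$. So the sets $V_i=\{l_i<\gamma/2\}$ satisfy $\mu^+(V_i)=1/(d-1)$ and $\mu^+(V_1\cap V_2)=0$.

Exactness gives $\mu(V_i)=0$, so each $V_i$ carries all of $\mu^-$. Thus $\mu(V_1\cap V_2)=-1/(d-1)$. But inclusion–exclusion and exactness at $0$, $\frac\gamma2\mathbf e_1$, $\frac\gamma2\mathbf e_2$ and $\frac\gamma2(\mathbf e_1+\mathbf e_2)$ give $\mu(V_1\cap V_2)=0$, a contradiction.

Conversely, take the array on $J_{d-1}$ with value $1/(d-1)$ at each $\mathbf 1-\mathbf e_i$ and value $-1/(d-1)$ at $0$. Its tail is $1$ on $J_1$. Lemma 3.2 gives $\gamma_d(1/(d-1))\ge2/(2d-1)$.

**Part 2.** Let $d=2$ and $k=\lfloor b\rfloor+1$. Smolyak's array on $J_{k-1}$ has $k$ entries $1$ and $k-1$ entries $-1$, the others being zero. Lemma 3.2 gives $\gamma_2(b)\ge k/(k+1)$.

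Let $\mu$ be $\gamma$-exact with $\gamma>k/(k+1)$, and put $a^i=\frac\gamma k(i,k-i)$, $i=0,\dots,k$. A point above two different $a^i$ has $|l|\ge\gamma(k+1)/k>1$. So the $k+1$ sets $\{l\in S:l\ge a^i\}$ are disjoint, and each has $\mu$-mass one. Hence $\mu^+(S)\ge k+1$ and $\mu^-(S)\ge k>b$.

**Part 3.** For $0<\gamma<1$ let $\Lambda(\gamma)$ be the infimum of $\|\mu\|$ over $\gamma$-exact measures. Let $T$ be the Chebyshev polynomial of degree $d-1$, and put $T_\gamma=T\big(\frac{1+\gamma}{1-\gamma}\big)$. We prove

$$\Lambda(\gamma)\le T_\gamma,\qquad\Lambda(\gamma)\sim T_\gamma\sim\frac12\Big(\frac4{1-\gamma}\Big)^{d-1}\quad(\gamma\to1). \tag{A-2}$$

This suffices. Indeed, for fixed $t>0$ and $1-\gamma=4t(4b)^{-1/(d-1)}$, it gives $\Lambda(\gamma)\sim2bt^{1-d}$ as $b\to\infty$. So for large $b$ the budget is met if $t>1$, and it is exceeded if $t<1$. The last equivalence in (A-2) holds because $T$ has leading coefficient $2^{d-2}$.

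*Upper bound.* Let $\sigma_s$ be the uniform probability measure on $\{l\ge0:|l|=s\}$. By similarity of simplices,
$$\sigma_s\{l\ge a\}=(1-|a|/s)^{d-1}\qquad\text{for }|a|\le s .$$
This identity is familiar from the theory of copulas, see McNeil and Nešlehová [9]. We combine it with extrapolation from Chebyshev points, as in Hoel and Levine [8].

Let $P(u)=T\big(\frac{1+\gamma-2\gamma u}{1-\gamma}\big)$. There are points $1=u_0<\dots<u_{d-1}=1/\gamma$ with $P(u_i)=(-1)^i$. Let $\ell_i$ be their Lagrange basis polynomials, and put
$$\mu=\sum_{i=0}^{d-1}\ell_i(0)\,\sigma_{1/u_i}.$$
For $|a|\le\gamma$, interpolating the polynomial $u\mapsto(1-|a|u)^{d-1}$ and evaluating at $u=0$ gives $\mu\{l\ge a\}=1$. Since $\ell_i(0)$ has sign $(-1)^i$,
$$\|\mu\|=\sum_i\ell_i(0)P(u_i)=P(0)=T_\gamma .$$

*Lower bound.* Let $\mu$ be $\gamma$-exact with $\delta=1-\gamma<1/4$, and write $F(a)=\mu\{l\ge a\}$. Fix $\eta\in(0,1)$ and choose two smooth functions with values in $[0,1]$:

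- $\tau$ on $\mathbb R$, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$;
- $\omega$ on $\mathbb R^d_+\setminus\{0\}$, homogeneous of degree zero, vanishing where a coordinate is zero, with $\bar\omega=\int\omega\,d\sigma_1\ge1-\eta$.

Below, $C_\eta$ depends on these choices and on $d$, but not on $\gamma$. Define

$$\phi(s)=\tau\Big(\frac{s-\gamma}\delta\Big)\,T\Big(2\,\frac{s-\gamma}\delta-1\Big),\qquad\Theta(l)=\omega(l)\phi(|l|).$$

The function $\phi$ vanishes for $s\le1-2\delta$, and it is a polynomial of degree $d-1$ for $s\ge\gamma$. For $s\le1$ and $i\le d$ we have $|\phi(s)|\le T(1+2\eta)$ and $|\phi^{(i)}(s)|\le C_\eta\delta^{-i}$.

Since $\Theta$ is smooth and vanishes on the coordinate hyperplanes, $\Theta(l)=\int_{0\le a\le l}\partial^{\mathbf 1}\Theta(a)\,da$. By Fubini's theorem,

$$\int\Theta\,d\mu=\int_S\partial^{\mathbf 1}\Theta(a)F(a)\,da. \tag{A-3}$$

Write $\partial^{\mathbf 1}\Theta(a)=\omega(a)\phi^{(d)}(|a|)+\mathcal R(a)$. On $S$ the remainder is bounded by $C_\eta\delta^{1-d}$, and it vanishes unless $|a|\ge1-2\delta$. For $l\in S$, the set $\{0\le a\le l:|a|\ge1-2\delta\}$ lies in a cube of side $2\delta$. Hence

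$$\Big|\int_S\mathcal RF\,da\Big|\le C_\eta\delta^{1-d}(2\delta)^d\|\mu\|\le C_\eta\delta\|\mu\|.$$

The function $\phi^{(d)}$ vanishes beyond $\gamma$, and $F(a)=1$ for $|a|\le\gamma$. So the main term in (A-3) equals

$$\bar\omega\int_0^\gamma\phi^{(d)}(s)\frac{s^{d-1}}{(d-1)!}\,ds.$$

To evaluate it, note that Taylor's formula gives, for $t\ge\gamma$,

$$T\Big(2\,\frac{t-\gamma}\delta-1\Big)=\int_0^\gamma\phi^{(d)}(s)\frac{(t-s)^{d-1}}{(d-1)!}\,ds.$$

Both sides are polynomials in $t$, so we may set $t=0$. As $T(-y)=(-1)^{d-1}T(y)$, the main term is $\bar\omega T_\gamma$. The left side of (A-3) is at most $T(1+2\eta)\|\mu\|$. Therefore

$$(1-\eta)T_\gamma\le\big(T(1+2\eta)+C_\eta\delta\big)\|\mu\|.$$

Letting $\delta\to0$ and then $\eta\to0$ completes the proof of (A-2).

**Part 4.** For the upper bound let $k=\lfloor L\rfloor+1$. If $k>d$ there is nothing to prove. Otherwise let $\mu$ be $\gamma$-exact with $\|\mu\|\le\mathrm e^L$. Let $a$ have entries $\gamma/k$ on a uniformly random set of $k$ coordinates, and zeros elsewhere.

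A point $l\in S$ has at most $k/\gamma$ coordinates that are at least $\gamma/k$. So $l\ge a$ with probability at most $(k/(\gamma d))^k$. Averaging $\mu\{l\ge a\}=1$ over $a$ gives
$$1\le\mathrm e^L\Big(\frac k{\gamma d}\Big)^k\le\Big(\frac{\mathrm ek}{\gamma d}\Big)^k .$$
Hence $\gamma\le\mathrm ek/d\le\mathrm e(1+L)/d$.

For the lower bound let $t=\min\{d-1,\lfloor L/\ln(4\mathrm e)\rfloor\}$. If $t=0$, then $L<3$ and $\gamma_d\ge1/d$ suffices. Let $t\ge1$ and $s=\lceil d/t\rceil$, so that $d\le ts<2d$.

Let $u^m$ be the uniform probability array on $\{j\in\mathbb N_0^d:|j|=m\}$. For $|k|\le t$, counting the $j\ge k$ gives

$$\overline{u^m}(k)=\prod_{v=0}^{|k|-1}\frac{m-v}{m+d-1-v}.$$

This also holds for $m<|k|$, when both sides vanish. Put $q(m)=\prod_{v=0}^{t-1}(m+d-1-v)$. Then $q(m)\overline{u^m}(k)$ is a monic polynomial of degree $t$ in $m$, whose $t$-th difference with step $s$ is $t!\,s^t$. Hence the array

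$$c=\frac1{t!\,s^t}\sum_{i=0}^t(-1)^{t-i}\binom ti\,q(is)\,u^{is}$$

on $J_{ts}$ has tail $1$ on $J_t$. Its norm satisfies

$$\|c\|_1\le\frac{2^t(ts+d)^t}{t!\,s^t}\le\frac{(4t)^t}{t!}\le(4\mathrm e)^t\le1+2b.$$

By Lemma 3.2, $\gamma_d(b)\ge(t+1)/(ts+d)\ge(t+1)/(3d)$. If $t=d-1$, this is $1/3$. Otherwise $1+L<1+(t+1)\ln(4\mathrm e)<3(t+1)$, so $\gamma_d(b)\ge(1+L)/(9d)$. □

The classical facts about Chebyshev polynomials used in Part 3 can be found in Rivlin [10].
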